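\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rank}{\mathrm{R}_{\R}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bfseries The real tensor rank of a sum of octonion products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One product of real octonions is known to need between $18$ and $25$ real
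multiplications in a bilinear algorithm. We ask what a product costs when many
are computed together. Let $T_m$ be the tensor of a sum of $m$ octonion
products or, equivalently, of one octonion multiplied by $m$ others. We prove
\[
  16m\ \le\ \rank(T_m)\ \le\ 16m+32,
  \qquad\text{and}\qquad
  \rank(T_m)=16m\quad\text{whenever } 8\mid m .
\]
Thus a sum of eight products has rank exactly $128$. The lower bound comes from
self-dual $4$-forms, and the matching algorithm from a short identity between
commuting matrices. Both arguments extend to all irreducible Hurwitz--Radon
families whose size is divisible by four. For a single product we raise the
lower bound to $19$, so a product computed alone costs at least three
multiplications more than one computed in a group of eight. The three-slice
quaternion tensor, of rank $7$, also becomes cheaper: $m$ copies sharing the
restricted factor have rank $6m+1$ or $6m+2$.
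\end{abstract}

\section{Introduction}

The real tensor rank of a bilinear map counts the products of two real linear
forms, one in each argument, from which the map can be assembled linearly
\cite{BCS}. It equals $3$ for complex multiplication and $8$ for quaternion
multiplication \cite{BCS,HowellLafon}. For the multiplication tensor $T_\OO$
of the octonions, Jain \cite{Jain} recently proved
$18\le\rank(T_\OO)\le25$, improving the bounds $15$ of Fiduccia and Zalcstein
\cite{FZ} and $30$ of Cariow and Cariowa \cite{Cariow}. Lemley \cite{Lemley}
gives upper bounds for the higher Cayley--Dickson algebras.

Jain's lower bound has two parts: $12$ from a pencil of two slices, and $6$
from removing the other six. They behave differently when one octonion $x$
multiplies $m$ octonions $y_1,\dots,y_m$. The pencil then contributes $12m$,
but the six slices can still be removed only once. For the tensor $T_m$ of this
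problem, the methods of \cite{Jain} therefore give
\[
  12m+6\ \le\ \rank(T_m)\ \le\ 25m .
\]
Is the loss a defect of the proof, or do octonion products really become
cheaper in quantity, and if so, how cheap? We have not found the question in the
literature. It also governs the cost of inner products, since $T_m$ is, up to a
change of coordinates and a permutation of factors, the tensor of
$y_1z_1+\dots+y_mz_m$. We show that the limiting cost is exactly $16$ per
product, and that it is already attained by eight products:
\[
  16m\le\rank(T_m)\le16m+32\quad(m\ge1),\qquad
  \rank(T_m)=16m\quad(8\mid m).
\]
We also prove
\[
  \rank(T_\OO)\ \ge\ 19 .
\]
When $8\nmid m$, and in particular for $m=1$, we do not determine the exact
rank.

The bound $16m$ refines the Koszul flattenings of Landsberg and Ottaviani
\cite{LO}, which extend Strassen's commutator bound \cite{Strassen}. The usual
flattenings built on the shared factor cannot certify more than $14m$. We gain
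by showing that the kernel of the flattening consists of self-dual forms, and
that a nonzero real vector cannot annihilate a nonzero self-dual form. The
resulting inequality (Theorem~\ref{thm:HR}) has Jain's pencil bound as its first
case. The closest work in spirit is that of Shitov \cite{Shitov} and Yang
\cite{Yang}, who obtain lower bounds linear in $m$ for multiplying an
$n\times2$ matrix by a $2\times m$ matrix.

The upper bound writes $T_8$ as a sum of two tensors of rank $64$, as the
algorithm of Howell and Lafon \cite{HowellLafon} writes quaternion
multiplication as a sum of two tensors of rank $4$. It uses the fact that tensor
squares of anticommuting matrices commute, which is familiar from Bell sampling
in quantum information \cite{Montanaro}. The bound $19$ needs a separate
argument, which applies a Koszul flattening along a family of complex isotropic
subspaces. None of our arguments uses a computer. The certified bound $25$ of
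\cite{Jain} enters only through the constant $32$, which would be $56$ without
it.

\subsection*{Notation and conventions}
The rank $\rank(S)$ of a family $S=(S_1,\dots,S_k)$ of real $n\times n$
matrices is the least $r$ for which one can write
\begin{equation}\label{eq:dec}
  S_i=\sum_{s=1}^r a_{s,i}\,u_sv_s^\top\qquad(i=1,\dots,k)
\end{equation}
with $a_s\in\R^k$ and $u_s,v_s\in\R^n$. It depends only on the span of the
$S_i$, and is unchanged by $S_i\mapsto PS_iQ$ for invertible $P,Q$. We write
$S\otimes I_m$ for the family $(S_i\otimes I_m)$.

A \emph{Hurwitz--Radon family} of size $k$ on $\R^n$ is a family
$L=(L_1,\dots,L_k)$ of real $n\times n$ matrices with
$L_i^\top L_j+L_j^\top L_i=2\delta_{ij}I$ \cite{Shapiro}. The symmetric matrices
\[
  \gamma_i=\begin{pmatrix}0&L_i^\top\\ L_i&0\end{pmatrix}
\]
then anticommute and square to $I$. We let them act on $\C^n\oplus\C^n$ and
identify $\C^n$ with the first summand. For $k=2q$ the product
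$\omega=\gamma_1\cdots\gamma_k$ preserves both summands, anticommutes with each
$\gamma_i$, and satisfies $\omega^2=(-1)^qI$. Its two eigenspaces in $\C^n$ have
dimensions $n_+\ge n_-\ge0$.

Let $e_1=1,e_2,\dots,e_8$ be an orthonormal basis of $\OO$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\Nm(x)=\langle x,x\rangle$. Left
multiplication satisfies $L_x^\top=L_{\bar x}$ and $L_{\bar x}L_x=\Nm(x)I$, and
the same holds for right multiplication \cite{Baez}. So $(L_{e_i})$ is a
Hurwitz--Radon family, and we put $T_m=(L_{e_i})\otimes I_m$; thus
$T_1=T_\OO$. The trilinear form of $T_m$ is
\[
  \sum_{\mu=1}^m\langle xy_\mu,z_\mu\rangle
  =\Big\langle x,\ \sum_{\mu=1}^m z_\mu\bar y_\mu\Big\rangle ,
\]
which explains its two interpretations. The product, inner product and
conjugation extend to $\OO_\C=\OO\otimes_\R\C$ by $\C$-linearity in each
argument. The complex unit is $\ii$.

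\section{The lower bound}

\begin{theorem}\label{thm:lower}
$\rank(T_m)\ge16m$ for every $m\ge1$.
\end{theorem}

We deduce this from an estimate that holds for every Hurwitz--Radon family of
even size.

\begin{theorem}\label{thm:HR}
A Hurwitz--Radon family $L$ of size $2q$ on $\R^n$ satisfies
\[
  \rank(L)\ \ge\ 2n-\frac{2n_-}{q+1}.
\]
\end{theorem}

Informally, a decomposition of length $r$ maps the $\C^n$-valued $q$-forms
linearly into $r$ spaces, each half as large as the space of scalar $q$-forms.
If this map were injective we would have $r\ge2n$. Its kernel lies in a space
$H$ that depends only on $L$ and has one part for each eigenspace of $\omega$.
The reality of the decomposition keeps the kernel from meeting either part, so
the kernel is no larger than the smaller one.

Put $\Lambda=\Lambda^q\C^{2q}$. Let $*$ be the Hodge star on $\Lambda$, let
$\iota_a$ be contraction with $a$, and let $\iota_i$ be contraction with the
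$i$th basis vector. Define
\[
  H=\Big\{\psi\in\Lambda\otimes\C^n:\ \sum_i(\iota_i\otimes L_i)\psi=0\Big\}.
\]
The next lemma is a known fact about representations of spin groups, namely the
self-duality of gamma-traceless spinor-valued forms of middle degree. We include
an elementary proof.

\begin{lemma}\label{lem:forms}
We have $H=H_+\oplus H_-$, where $\dim H_\pm=\frac{n_\pm}{q+1}\binom{2q}{q}$
and each of $H_+$, $H_-$ lies in a single eigenspace of $*\otimes I$.
\end{lemma}

\begin{proof}
The operator $\sum_i\iota_i\otimes\gamma_i$ anticommutes with $1\otimes\omega$.
Hence $H$ is the direct sum of its intersections with $\Lambda\otimes V$, as $V$
runs over the two eigenspaces of $\omega$ in $\C^n$. Fix $V$, with eigenvalue
$\lambda$.

For $A\subseteq\{1,\dots,2q\}$ let $e_A$ and $\gamma_A$ be the exterior and
matrix products taken in increasing order. Write an element of
$\Lambda\otimes V$ as $\psi=\sum_{|A|=q}e_A\otimes\psi_A$, and put
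$f(A)=\gamma_A\psi_A$. Even products of the $\gamma_i$ preserve $V$, so the
space $\gamma_AV$ does not depend on $A$, and $f$ is an arbitrary function on
$q$-sets with values in that space.

Let $|B|=q-1$ and $i\notin B$. If $e_{B\cup i}=\varepsilon\,e_i\wedge e_B$, then
$\gamma_{B\cup i}=\varepsilon\gamma_i\gamma_B
=(-1)^{q-1}\varepsilon\gamma_B\gamma_i$. Multiplying the coefficient of $e_B$ in
$\sum_i(\iota_i\otimes\gamma_i)\psi$ by $\gamma_B$, we find that $\psi\in H$ if
and only if
\begin{equation}\label{eq:harm}
  \sum_{A\supset B}f(A)=0
\end{equation}
for all $B$ of size $q-1$. The inclusion matrix of $(q-1)$-subsets against
$q$-subsets of a $2q$-set has full row rank in characteristic zero
\cite{Gottlieb}. The solutions therefore form a space of dimension
\[
  \Big(\tbinom{2q}{q}-\tbinom{2q}{q-1}\Big)\dim V
  =\tfrac1{q+1}\tbinom{2q}{q}\dim V .
\]

By summing, \eqref{eq:harm} holds for every $B$ with $|B|<q$. The only $q$-set
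disjoint from $A$ is its complement $A^c$, so inclusion--exclusion gives
\[
  f(A^c)=\sum_{B\subseteq A}(-1)^{|B|}\sum_{A'\supseteq B}f(A')=(-1)^qf(A).
\]
Define the sign $\varepsilon_A$ by $*e_A=\varepsilon_Ae_{A^c}$, so that
$\gamma_A\gamma_{A^c}=\varepsilon_A\omega$. We have
$\gamma_{A^c}^{-1}\gamma_A=\pm\gamma_A\gamma_{A^c}$, with a sign depending only
on $q$. The last display thus reads
$\psi_{A^c}=\sigma\lambda\varepsilon_A\psi_A$, where the sign $\sigma$ depends
only on $q$. This says that $\psi=\sigma\lambda(*\otimes I)\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HR}]
Take a decomposition \eqref{eq:dec} of $L$ with every $a_s\ne0$. For
$\psi\in\Lambda\otimes\C^n$ put $\psi_s=(1\otimes v_s^\top)\psi\in\Lambda$, and
define
\[
  \Phi(\psi)=(\iota_{a_s}\psi_s)_{s=1}^r .
\]
Each $\iota_{a_s}$ has rank $h=\binom{2q-1}{q-1}=\frac12\binom{2q}{q}$ on
$\Lambda$. So $\Phi$ has a domain of dimension $2hn$ and rank at most $hr$. Since
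\[
  \sum_i(\iota_i\otimes L_i)\psi=\sum_s\iota_{a_s}\psi_s\otimes u_s ,
\]
the kernel of $\Phi$ lies in $H$.

Suppose that $\psi\in H_+\cap\ker\Phi$. By Lemma~\ref{lem:forms} each $\psi_s$
lies in an eigenspace of $*$. The identity
$a_s\wedge*\psi_s=\pm*\iota_{a_s}\psi_s=0$ then gives $a_s\wedge\psi_s=0$, and
\[
  |a_s|^2\psi_s=\iota_{a_s}(a_s\wedge\psi_s)+a_s\wedge\iota_{a_s}\psi_s=0 .
\]
As $a_s$ is real and nonzero, $\psi_s=0$. It follows that
$(1\otimes L_1)\psi=\sum_sa_{s,1}\psi_s\otimes u_s=0$, so $\psi=0$. Therefore
$\dim\ker\Phi\le\dim H_-=2hn_-/(q+1)$, and
\[
  hr\ \ge\ 2hn-\frac{2hn_-}{q+1}. \qedhere
\]
\end{proof}

Call $L$ \emph{irreducible} if no proper nonzero subspace of $\R^n$ is invariant
under all the matrices $L_1^\top L_i$. If $L$ is irreducible and its size is
divisible by $4$, then $\omega$ is a real involution of $\R^n$ commuting with
these matrices. Hence $\omega=\pm I$ there, and $n_-=0$ for $L$ and for every
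$L\otimes I_m$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The family $(L_{e_i})$ is irreducible, because $L_{e_1}=I$ and $\OO y=\OO$ for
$y\ne0$. Apply Theorem~\ref{thm:HR} to $T_m$, with $n=8m$ and $n_-=0$.
\end{proof}

For $q=1$ the real matrix $\omega$ squares to $-I$, so $n_-=n/2$ and
Theorem~\ref{thm:HR} becomes
\begin{equation}\label{eq:pencil}
  \rank(L_1,L_2)\ \ge\ 3n/2 .
\end{equation}
This is the pencil bound of \cite{Jain}. For $q=2$ and $n=4$ the theorem gives
the bound $8$ of Howell and Lafon.

\section{The upper bound}

The construction uses a second Hurwitz--Radon family, which acts on the index
that numbers the products.

\begin{proposition}\label{prop:upper}
Let $L$ and $M$ be Hurwitz--Radon families of the same size $k$, on $\R^n$ and
$\R^d$ respectively. Then $\rank(L\otimes I_d)\le2nd$.
\end{proposition}

\begin{proof}
We first show that the family $(L_i\otimes M_i)$ has rank at most $nd$.
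Multiplying by $(L_1\otimes M_1)^\top$ turns it into the family
\[
  D_i=(L_1^\top L_i)\otimes(M_1^\top M_i),\qquad D_1=I .
\]
For $i\ge2$ the matrices $L_1^\top L_i$ are skew-symmetric and anticommute in
pairs, as do the matrices $M_1^\top M_i$. The $D_i$ are therefore symmetric and
commute. A common real eigenbasis gives a decomposition with $nd$ terms.

Now put $G=M_1+\dots+M_k$ and $M_i'=\frac2kG-M_i$. The family $M'$ is obtained
from $M$ by the orthogonal substitution $\frac2k\mathbf 1\mathbf 1^\top-I$, where
$\mathbf 1\in\R^k$ is the all-ones vector. So $M'$ is again a Hurwitz--Radon
family. The identity
\begin{equation}\label{eq:split}
  L_i\otimes G=\tfrac k2\,L_i\otimes M_i+\tfrac k2\,L_i\otimes M_i'
\end{equation}
shows that $(L_i\otimes G)$ has rank at most $2nd$. Since $G^\top G=kI$, this
family has the same rank as $L\otimes I_d$.
\end{proof}

\begin{theorem}\label{thm:upper}
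If $8\mid m$, then $\rank(T_m)=16m$. For every $m\ge1$ we have
$\rank(T_m)\le16m+32$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} with $L=M=(L_{e_i})$ gives $\rank(T_8)\le128$.
Running two algorithms side by side shows that
$\rank(T_{m+m'})\le\rank(T_m)+\rank(T_{m'})$. With Theorem~\ref{thm:lower} this
proves the first claim, and it reduces the second to $m\le7$.

For $m\le3$ we use $\rank(T_m)\le25m$ \cite{Jain}. For the other values we use
$\rank(T_{m-1})\le\rank(T_m)-8$, which is the usual substitution argument. In an
algorithm for $T_m$, some eight of the linear forms in $(y_1,\dots,y_m)$ are
independent as forms in $y_m$. Substitute for $y_m$ the linear function of
$y_1,\dots,y_{m-1}$ that makes those eight vanish, and discard the last output.
Descending from $m=8$ gives $\rank(T_m)\le64+8m$ for $m\le8$, and this is at
most $16m+32$ when $m\ge4$.
\end{proof}

The algorithm for $T_8$ is explicit. With $g=e_1+\dots+e_8$, equation
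\eqref{eq:split} reads
\[
  L_{e_i}\otimes L_g=4\,L_{e_i}\otimes L_{e_i}+4\,L_{e_i}\otimes L_{g/4-e_i}.
\]
In the standard basis both families on the right lead to rational commuting
involutions $D_i$. Their common eigenspaces are the images of the projections
$\prod_{i\ge2}\frac12(I\pm D_i)$. All constants can thus be taken rational, and
each of the $128$ products has a first factor of the form
$x_1\pm x_2\pm\dots\pm x_8$.

The same two estimates meet for larger families.

\begin{theorem}\label{thm:uniform}
Let $L$ be an irreducible Hurwitz--Radon family on $\R^n$ whose size is
divisible by $4$. Then $\rank(L\otimes I_m)\ge2nm$ for every $m$, with equality
whenever $n\mid m$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:HR} with $n_-=0$, and Proposition~\ref{prop:upper} with
$M=L$.
\end{proof}

Jain also studies the tensor $\tau=(I,L_i,L_j)$ of left multiplications by the
quaternions $1,i,j$, and proves that its rank is $7$. It too is cheaper in
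quantity, and here the peeling argument is within one of the truth for every
$m$.

\begin{theorem}\label{thm:tau}
$6m+1\le\rank(\tau\otimes I_m)\le6m+2$ for every $m\ge1$.
\end{theorem}

\begin{proof}
The lower bound is the argument of \cite{Jain}. Restricting the first factor to
a suitable plane removes one term of a decomposition. An orthonormal basis of
that plane gives a Hurwitz--Radon family of size $2$ on $\R^{4m}$, and
\eqref{eq:pencil} applies.

For the upper bound, identify $\HH$ with $\C^2$ so that $\tau$ is the map
$(x,y)\mapsto Q(x)y$, where $x\in\R^3$, $y\in\C^2$ and
\[
  Q(x)=\begin{pmatrix}x_0&-x_1+\ii x_2\\ x_1+\ii x_2&x_0\end{pmatrix},
  \qquad \det Q(x)=x_0^2+x_1^2+x_2^2 .
\]
Extend $Q$ linearly to $\C^3$. If $c,s>0$ and $c^2+s^2=1$, then
\[
  Q(x)=\frac{sx_1+cx_2}{2cs}\,Q(-\ii,c,s)
      +\frac{x_2-\ii sx_0}{2s}\,Q(\ii,-c,s)
      +\frac{x_1-\ii cx_0}{2c}\,Q(\ii,c,-s),
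\]
and the three constant matrices have complex rank one. Use a different pair
$(c_\mu,s_\mu)$ for each $y_\mu$. It then suffices to compute
\[
  (s_\mu x_1+c_\mu x_2)\,w_\mu,\qquad
  (x_2-\ii s_\mu x_0)\,w_\mu',\qquad
  (x_1-\ii c_\mu x_0)\,w_\mu''\qquad(\mu=1,\dots,m),
\]
where $w_\mu,w_\mu',w_\mu''$ are complex linear forms in $y_\mu$.

The first group takes $2m$ real multiplications. The second is a real pencil
$(I,C)$ on $\R^{2m}$ in which $C$ has the distinct eigenvalues $\pm\ii s_\mu$.
Such a pencil has rank at most $2m+1$ \cite{JaJa}: the matrix $C$ is similar to
a companion matrix, and changing one column of that matrix makes its eigenvalues
real and distinct. The third group is of the same kind, so the total is $6m+2$.
\end{proof}

\begin{remark}
As noted in \cite{Jain}, the Okubo and para-octonion products arise from the
octonion product by invertible linear substitutions. Applying these to each
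$y_\mu$ separately carries all our bounds on $T_m$ over to both algebras.
\end{remark}

\section{The lower bound for a single product}

\begin{theorem}\label{thm:19}
$\rank(T_\OO)\ge19$.
\end{theorem}

We remove two slices instead of six, and test the remaining ones on totally
isotropic subspaces, that is, subspaces of $\OO_\C$ on which $\Nm$ vanishes. For
a subspace $P\subseteq\OO_\C$ put
\[
  K(P)=\{v\in\Hom(P,\OO_\C):\ x\,v(x')=x'\,v(x)\text{ for all }x,x'\in P\}.
\]

\begin{lemma}\label{lem:iso}
Let $P\subseteq\OO_\C$ have dimension $3$.
\begin{enumerate}
\item[\textup{(i)}] If $\Nm$ is nondegenerate on $P$, then $K(P)=0$.
\item[\textup{(ii)}] If $P$ is totally isotropic, then $\dim K(P)=9$, and every
$v\in K(P)$ has totally isotropic image.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma(x)=\sum_ix_i\gamma_i$ act on $\OO_\C\oplus\OO_\C$. It is symmetric,
it satisfies $\gamma(x)^2=\Nm(x)I$, and it acts as $L_x$ from the first summand
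to the second.

(i) Take an orthonormal basis $p_1,p_2,p_3$ of $P$ and put
$u_i=\gamma(p_i)v(p_i)$. For $i\ne j$ the defining condition becomes
$\gamma(p_i)\gamma(p_j)u_j=\gamma(p_j)\gamma(p_i)u_i$, that is, $u_j=-u_i$.
These three equations force $u_1=u_2=u_3=0$.

(ii) Choose a totally isotropic $P'$ dual to $P$. The Clifford algebra of
$P\oplus P'$ is the full endomorphism algebra of the exterior algebra
$\Lambda P$ \cite{Chevalley}. Hence
\[
  \OO_\C\oplus\OO_\C\ \cong\ \Lambda P\otimes W,
\]
where $W$ is the two-dimensional common kernel of $\gamma(P')$, and $\gamma(x)$
acts as $x\wedge\cdot$ for $x\in P$. The space $W$ is the sum of its
intersections with the two summands. These intersections are interchanged by
$\gamma(w)$ for a non-isotropic $w$ orthogonal to $P\oplus P'$, so each is a
line. Both summands are thereby identified with $\Lambda P$, in such a way that
$L_x$ is exterior multiplication by $x$.

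The condition $x\wedge v(x')=x'\wedge v(x)$ now splits over the components
$v_d\colon P\to\Lambda^dP$ of $v$. It forces $v_0=0$. For $d=1$, wedging with
$x$ gives $x\wedge x'\wedge v_1(x)=0$ for all $x,x'$. So $v_1$ is a scalar, and
the condition makes that scalar zero. For $d=2$ it says that the bilinear form
$x\wedge v_2(x')$ is symmetric, which leaves $6$ dimensions. For $d=3$ it is
vacuous, which leaves $3$. Thus $\dim K(P)=9$.

The image of $v$ lies in $\Lambda^2P\oplus\Lambda^3P$, which is spanned by
vectors $\gamma(p)\gamma(p')u$ with $p,p'\in P$. Any two such vectors are
orthogonal, because the $\gamma(p)$ are symmetric and every product of four of
them is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:19}]
Suppose that
\[
  \langle xy,z\rangle=\sum_{s=1}^{r}a_s(x)\,b_s(y)\,c_s(z),\qquad r\le18,
\]
for real linear forms $a_s,b_s,c_s$, which we extend to $\OO_\C$. We will use
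the following fact twice.
\begin{quote}
$(\dagger)$\quad The complexification of a real $5$-dimensional subspace of
$\OO$ contains no totally isotropic subspace of dimension $3$.
\end{quote}
This holds because $\Nm$ is nondegenerate on such a complexification.

\emph{Step 1: for nonzero $x,y\in\OO_\C$, some $a_s(x)b_s(y)$ is nonzero.}
Otherwise $xy=0$. Multiplying by $\bar x$ on the left, or by $\bar y$ on the
right, gives $\Nm(x)=\Nm(y)=0$. So $x=x'+\ii x''$, where $x',x''\in\OO$ are
orthogonal and of the same nonzero length. The terms with $a_s(x)\ne0$ decompose
the pencil $(L_{x'},L_{x''})$, so there are at least $12$ of them by
\eqref{eq:pencil}. The same argument with right multiplications gives at least
$12$ terms with $b_s(y)\ne0$. As $r<24$, the two sets of terms meet, a
contradiction.

\emph{Step 2: a Koszul flattening.} Let $F\subset\OO$ be the six-dimensional
common kernel of two independent forms among the $a_s$, and put
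$S=\{s:a_s|_F\ne0\}$. Then $|S|\le16$. The totally isotropic $3$-dimensional
subspaces of $F_\C$ form two families, namely the two families of planes on the
Klein quadric. Each family is isomorphic to $\PP^3(\C)$, and two distinct members
of the same family have a one-dimensional intersection \cite{Harris}. Fix one
family $\mathcal P$.

By $(\dagger)$ we have $a_s|_P\ne0$ for all $s\in S$ and $P\in\mathcal P$. So the
spaces
\[
  G_P=\bigoplus_{s\in S}P^*/\C\,a_s|_P
\]
form a vector bundle of rank at most $32$ on $\mathcal P$. Define
$\beta_P,\chi_P\colon\Hom(P,\OO_\C)\to G_P$ by $\beta_P(v)=(b_s\circ v)_s$ and
$\chi_P(w)=(c_s\circ w)_s$. Given a basis $p_1,p_2,p_3$ of $P$, the formula
$\sum_{s\in S}(a_s\wedge\phi_s\wedge\phi'_s)(p_1,p_2,p_3)$ defines a
nondegenerate pairing on $G_P$. Its value on $\beta_P(v)$ and $\chi_P(w)$ is
\[
  \Omega(v,w)=\sum_{\pi\in\mathfrak S_3}\sgn(\pi)\,
  \big\langle p_{\pi1}\,v(p_{\pi2}),\ w(p_{\pi3})\big\rangle .
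\]
This vanishes for $v\in K(P)$, so Lemma~\ref{lem:iso}(ii) bounds the rank of
$\Omega$ by $24-9=15$. If $\beta_P$ and $\chi_P$ were both injective, that rank
would be at least $24+24-32=16$. So for each $P$ one of the two maps has a
kernel.

Having a kernel is a Zariski-closed condition and $\mathcal P$ is irreducible,
so one of the two maps has a kernel for every $P$. The identity
$\langle xy,z\rangle=\langle\bar xz,y\rangle$ lets us exchange the $b_s$ with the
$c_s$, at the cost of applying octonion conjugation to $F$ and $\mathcal P$. We
may therefore assume that $\ker\beta_P\ne0$ for all $P\in\mathcal P$.

\emph{Step 3: the kernels as a projective variety.} The map
$b\colon\OO_\C\to\C^S$, $y\mapsto(b_s(y))_s$, is injective, since $b(y)=0$
implies $Fy=0$. For $0\ne g\in\C^S$ let $D_g$ be the space of all $x\in F_\C$
for which $(g_sa_s(x))_s$ lies in the image of $b$. There is a unique linear map
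$v_g\colon D_g\to\OO_\C$ with
\begin{equation}\label{eq:vg}
  b_s(v_g(x))=g_s\,a_s(x)\qquad(s\in S).
\end{equation}
The expression
$\langle x\,v_g(x'),z\rangle=\sum_{s\in S}g_sa_s(x)a_s(x')c_s(z)$ is symmetric
in $x$ and $x'$, so $v_g\in K(D_g)$. Consider the closed subvariety
\[
  X=\{(P,[g]):P\subseteq D_g\}\ \subseteq\ \mathcal P\times\PP(\C^S).
\]
A nonzero element of $\ker\beta_P$ satisfies \eqref{eq:vg} on $P$ for some
$g\ne0$. Hence $X$ maps onto $\mathcal P$, and $\dim X\ge3$.

We claim that $v_g$ is injective whenever $(P,[g])\in X$. Since $g\ne0$ and no
$a_s$ with $s\in S$ vanishes on $P$, there is an $x\in P$ with $y=v_g(x)\ne0$.
If $e\in D_g$ and $v_g(e)=0$, then
\[
  a_s(e)\,b_s(y)=g_s\,a_s(e)\,a_s(x)=b_s(v_g(e))\,a_s(x)=0\qquad(s\in S),
\]
while $a_s(e)=0$ for $s\notin S$. Step~1 gives $e=0$, which proves the claim.

It follows that the projection $X\to\PP(\C^S)$ is injective. Indeed, two
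distinct members of $\mathcal P$ inside $D_g$ would span a hyperplane of $F_\C$.
The form $\Nm$ has rank at least $4$ on that hyperplane, so $D_g$ would contain
a nondegenerate $3$-dimensional subspace. By Lemma~\ref{lem:iso}(i) the map
$v_g$ would vanish there, against the claim.

\emph{Step 4: the contradiction.} The image of $X$ in $\PP(\C^S)$ is closed and
has dimension at least $3$, so it meets every linear subspace of codimension
$3$. Choose three indices in $S$ whose forms $b_s$ are independent, and then
choose $(P,[g])\in X$ with $g_s=0$ at those three indices. By \eqref{eq:vg},
$v_g(P)$ lies in the common kernel of three independent real forms. It has
dimension $3$ because $v_g$ is injective, and it is totally isotropic by
Lemma~\ref{lem:iso}(ii). This contradicts $(\dagger)$.
\end{proof}

Eight octonion products computed one at a time therefore take at least $152$
real multiplications, whereas their sum has rank exactly $128$.

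\end{document}
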